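# Duality Gap Convergence beyond the PL Condition: A Sharp Morse Index Threshold for Non-Convex Concave Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the duality gap of a smooth non-convex concave min-max problem can be driven to zero by local search. Existing guarantees assume a Polyak-Łojasiewicz (PL) condition in the min variable, which forbids every non-optimal critical point. We show that the deciding quantity is the **Morse index** of those points, that is, their number of negative Hessian eigenvalues.

Let $m$ be the dimension of the max variable. If non-optimal critical points have index at least $m$, a saddle point exists. Under a quantitative form of this condition, an $\epsilon$-duality gap is reached with polynomially many stochastic gradients. Given a warm start, the condition is needed only at nearly optimal points.

The threshold is exact. With index $m-1$ there may be no saddle point, and finding one that does exist can take exponentially many queries. Below the threshold, for robust learning over $n$ groups with index $k$, the best achievable gap is of order $\sqrt{\log(n/(k+1))/k}$. The upper and lower bounds match for all $n$ from $k+2$ to exponential in $k$.

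## 1. Introduction

AUC maximization and distributionally robust optimization (DRO) train a non-convex model against an adversary whose own problem is concave. Both have the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal Y$ is a compact convex set of dimension $m\ge1$, and $f$ is smooth and concave in $y$. The strongest measure of progress is the duality gap $\max_{y'}f(x,y')-\inf_{x'}f(x',y)$. A small gap certifies that the model and the adversary are both nearly globally optimal.

Guo, Yan, Yuan and Yang (2023) proved that this gap can converge without convexity. They assume that $f$ is strongly concave in $y$ and that every $f(\cdot,y)$ satisfies the PL inequality. They show that a saddle point then exists and that $\widetilde O(1/\epsilon)$ stochastic gradients give an $\epsilon$-duality gap.

This *$x$-side PL condition* makes every critical point of $f(\cdot,y)$ a global minimizer. It therefore fails already for principal component analysis and two-layer linear networks. Those models can be trained because their non-optimal critical points have negative curvature. This leads to our question: *if local search can minimize $f(\cdot,y)$ for each fixed $y$, can it solve the game?*

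The answer depends on how many directions of negative curvature are available. Our contributions are as follows.

- **Algorithms.** We propose a dual sweep method that closes the duality gap in polynomial time when the index is at least $m$. It succeeds even when the primal objective has spurious local minima. For DRO with more groups than this allows, we propose descent on a two-temperature softmax.

- **Analysis.** We prove a minimax theorem: a coercive problem has a saddle point if its *nearly optimal* non-optimal critical points have index at least $m$. The same analysis shows that, from a warm start, the $\widetilde O(1/\epsilon)$ rate needs the PL inequality only near the minimizers.

- **Optimality.** Index $m-1$ is insufficient, both for existence and for computation. In particular, when all mixtures of the group losses have only strict saddles, two groups are tractable and three can be exponentially hard. Our gap bound for many groups is optimal up to an absolute constant, and beating it can take exponentially many queries even when a saddle point exists.

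**Table 1.** Duality gap guarantees. The index condition and $R$ are given in Definition 2, and $G$ bounds the differences between group gradients. We write $\Gamma=GR\sqrt{\log(n/(k+1))/k}$.

| | Condition on $f(\cdot,y)$ | Max player | Duality gap | Oracle calls |
|---|---|---|---|---|
| Guo et al. (2023) | PL everywhere | strongly concave | $\epsilon$ | $\widetilde O(1/\epsilon)$ |
| Corollary 10 | PL near minimizers, warm start | strongly concave | $\epsilon$ | $\widetilde O(1/\epsilon)$ |
| Corollary 7 | index $k$ | concave, $m\le k$ | $\epsilon$ | polynomial |
| Theorem 11 | index $k$ | $n\ge k+2$ groups | $20\Gamma+\epsilon$ | polynomial |
| Theorem 12 | index $k$ | $k+2\le n\le(k+1)e^{k+1}$ groups | below $\Gamma/70$ | impossible, or $2^{\Omega(d-k)}$ |

## 2. Related Work

### 2.1 Non-Convex Min-Max Optimization

Most analyses of (1) seek a stationary point of the primal objective (Lin et al., 2020). Tight stochastic bounds for this task in the strongly concave case were obtained recently (Zhou, 2026; Zhang et al., 2026). Global guarantees have been proved under PL conditions (Yang et al., 2020; Chen et al., 2022; Guo et al., 2023).

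Luo et al. (2022) find second-order stationary points of the primal objective. Lemma 3 shows that these need not be optimal, even when every $f(\cdot,y)$ has only strict saddles in the sense of Ge et al. (2015). Chen et al. (2017) solve robust non-convex problems from a minimization oracle, but return a distribution over models. We return a single model.

### 2.2 Duality without Convexity

Aubin and Ekeland (1976) bound the duality gap of separable problems. Ricceri (2012) relates a positive gap to the existence of multiple global minima.

The closest work is by Chandrasekaran et al. (2025). They prove strong duality when an optimizer of the Lagrangian can be chosen continuously in the multiplier, and they give a path-tracking algorithm. For a single multiplier they also obtain strong duality from a connectedness condition. We allow the minimizers to jump, and we assume instead a local property of critical points.

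Counting negative eigenvalues against constraints is classical in second-order optimality theory (Arutyunov, 2000). That count leads to the sufficient index $m+1$. Reaching the sharp value $m$ requires a method that can leave local minima of the primal objective.

Theorem 11 borrows an idea from algorithmic discrepancy theory: move orthogonally to the heaviest constraints and bound the others by a trace (Lovett and Meka, 2015; Levy et al., 2017; Pesenti and Vladu, 2023, Lemma 4.2). Our potential is designed to stay sharp as $n$ approaches $k$. The polytopes in our lower bound are standard in the approximation of a ball with few vertices (see Bárány and Füredi, 1988; Tikhomirov, 2015).

Finally, there is evidence for our type of assumption. The index of critical points grows with their value in spherical spin glasses (Auffinger et al., 2013), and the same has been observed in neural networks (Dauphin et al., 2014).

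## 3. Preliminaries

We use Euclidean norms and write $[a]_+=\max\{a,0\}$. We identify the affine hull of $\mathcal Y$ with $\mathbb R^m$ and denote the diameter of $\mathcal Y$ by $Y$. Define

$$P(x)=\max_{y\in\mathcal Y}f(x,y),\qquad D(y)=\inf_xf(x,y),$$
$$\mathrm{Gap}(x,y)=P(x)-D(y),\qquad E(x,y)=f(x,y)-D(y).$$

By weak duality, $P(x)-\inf P\le\mathrm{Gap}(x,y)$. So our duality gap bounds also bound the objective gap.

Let $\lambda_k(x,y)$ be the $k$-th smallest eigenvalue of $\nabla^2_{xx}f(x,y)$, with $\lambda_k=+\infty$ for $k>d$. The Morse index is at least $k$ exactly when $\lambda_k<0$. We call $f$ *coercive* if $\min_yf(x,y)\to\infty$ as $\|x\|\to\infty$. A *saddle point* is a pair with zero duality gap.

**Assumption 1.** (i) $f$ is concave in $y$ and $D(y)>-\infty$ for all $y$. (ii) $\|\nabla^2f\|\le\ell$ and $\nabla^2f$ is $M$-Lipschitz.

**Remark.** Strong concavity is not assumed. For coercive examples such as those in Section 4, the iterates stay bounded, and (ii) is needed only on a bounded set.

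**Assumption 2.** An oracle returns independent unbiased estimates of $\nabla f(x,y)$ with variance at most $\sigma^2$.

**Remark.** We state the algorithms with exact derivatives. Appendix F implements them under Assumption 2, with failure probability $\beta$ at a cost logarithmic in $1/\beta$. "Polynomial" means polynomial in $d$, $m$, $\sigma$, $P(x_0)-\inf P$, and the other positive parameters of the statement and their reciprocals.

A *model* of a function $\Phi$, with constant $\Lambda$, assigns to each $x$ a vector $g$ and a symmetric matrix $B$ such that $\|B\|\le\Lambda$ and, for $\|v\|\le1$,

$$\Phi(x+v)\le\Phi(x)+q(v)+\Lambda\|v\|^3,\qquad q(v)=g^\top v+\tfrac12v^\top Bv.\tag{2}$$

## 4. PL Conditions of Finite Index and Applications in Machine Learning

**Definition 1.** A pair $(x,y)$ is *$(k,\tau,\gamma)$-critical* if $\|\nabla_xf(x,y)\|\le\tau$ and $\lambda_k(x,y)\ge-\gamma$.

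Such a pair is an approximate critical point of $f(\cdot,y)$ of index less than $k$.

**Definition 2.** $f$ satisfies the *$x$-side $(\mu,R)$-PL condition of index $k$* if, for all $(x,y)$,

$$E(x,y)\le\frac1{2\mu}\|\nabla_xf(x,y)\|^2+R\|\nabla_xf(x,y)\|+R^2[-\lambda_k(x,y)]_+.\tag{3}$$

For $R=0$ this is the $x$-side PL condition, which therefore implies the condition of every index. For $k=1$ it is a quantitative strict-saddle property. Minimizers may be degenerate and non-isolated.

The ordinary PL condition passes from $f(\cdot,y)$ to $P$ (Yang et al., 2020), and earlier analyses rely on this. Condition (3) does not.

**Lemma 3.** On $\mathbb R^2\times[-1,1]$, let $f(x,y)=\frac14(\|x\|^2-1)^2+\frac{10}{27}x_2+yx_1-\frac12y^2$. Then $f$ is strongly concave in $y$ and satisfies (3) with $k=m=1$ and $(\mu,R)=(3,4)$. However, $(0,2/3)$ is a strict local minimizer of $P$ that is not global.

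**AUC maximization.** The square-loss formulation of Ying et al. (2016) has a scalar dual variable, which can be confined to an interval when the scores are bounded. So $m=1$, and our results need only the strict-saddle property in place of PL.

**Distributionally robust optimization.** With $n$ groups and the probability simplex $\mathcal S_n$, the objective is

$$f(x,y)=\sum_{i=1}^ny_if_i(x)-r(y),\qquad y\in\mathcal S_n,\tag{4}$$

where $r$ is a known smooth convex function, possibly zero. Here $m=n-1$. The next two lemmas give standard models in which the origin is a critical point, usually not optimal, so that PL fails.

**Lemma 4.** Let $f_i(U)=\frac14\|U\|_F^4-\frac12\mathrm{tr}(U^\top A_iU)$, where $U$ has $k$ columns and each $A_i$ is symmetric with $\|A_i\|\le1$. Then (4) satisfies (3) with index $k$ and $(\mu,R)=(3,5)$.

**Lemma 5.** Let $f_i(W_1,W_2)=\|W_2W_1X_i-Z_i\|_F^2+\|W_2^\top W_2-W_1W_1^\top\|_F^2$, with any hidden width and each $X_i$ of full row rank. Then (4) is coercive, and every non-optimal critical point of $f(\cdot,y)$ has index at least one.

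All proofs are in the appendix.

## 5. Algorithms and Duality Gap Convergence

Both of our methods use the following trust-region step. To *descend on $\Phi$* means to repeat $x\leftarrow x+v$ until the step returns "none".

> **Algorithm 1: Step$(\Phi,x)$, with radius $s\le1$**
> 1. Minimize the model $q(v)$ of $\Phi$ at $x$ over $\|v\|\le s$.
> 2. If $q(v)\le-3\Lambda s^3$, return $v$. Otherwise return "none".

### 5.1 Basic Results

Translate $\mathcal Y$ so that $0\in\mathcal Y$ and the last coordinate satisfies $y_m\ge0$ on $\mathcal Y$. For a target value $t$ of this coordinate, define

$$\Pi_t(y)=\frac\alpha2\|y\|^2+\frac K2(y_m-t)^2,\qquad\Phi_t(x)=\max_{y\in\mathcal Y}\{f(x,y)-\Pi_t(y)\}.$$

Let $y_t(x)$ be the maximizer and let $Q=\alpha I+Ke_me_m^\top$. We use the model

$$g=\nabla_xf,\qquad B=\nabla^2_{xx}f+J^\top Q^{-1}J,\qquad J=\nabla^2_{yx}f,\tag{5}$$

with all derivatives evaluated at $(x,y_t(x))$.

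> **Algorithm 2: Dual Sweep**
> 1. Set $t=0$ and descend on $\Phi_0$ from $x_0$. Record $(x^w,y^w)=(x,y_0(x))$.
> 2. While $(y_t(x))_m-t>2h$, call Step$(\Phi_t,x)$:
>    - if it returns $v$, set $x\leftarrow x+v$;
>    - otherwise record $(x^w,y^w)=(x,y_t(x))$ and set $t\leftarrow t+h$.
> 3. Return $\bar x=x$ and the last recorded pair $(x^w,y^w)$.

The first theorem makes no assumption on the landscape.

**Theorem 6.** Suppose Assumption 1 holds and let $\epsilon,\tau,\gamma>0$. Set

$$\alpha=\frac\epsilon{2Y^2},\qquad K=\frac{4\ell^2}\gamma,\qquad h=\frac\epsilon{24KY},$$
$$\Lambda=(\ell+M)\Big(1+\frac\ell\alpha\Big),\qquad s=\min\Big\{1,\frac\tau{10\Lambda},\frac\gamma{32\Lambda},\frac{\alpha h}\ell\Big\}.$$

Algorithm 2 stops after at most $Y/h+(P(x_0)-\inf P+2KY^2+\epsilon)/(\Lambda s^3)$ updates. The pair $(x^w,y^w)$ is $(m,\tau,\gamma)$-critical, and

$$P(\bar x)\le f(x^w,y^w)+\epsilon.$$

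**Corollary 7.** Suppose also that (3) holds with index $k\ge m$. Then for every $\epsilon>0$, Algorithm 2 finds a pair with duality gap at most $\epsilon$ in polynomially many updates.

**Remark.** If (3) holds only up to an additive error, as in the almost-PL conditions of Guo et al. (2023), that error is added to the gap.

We sketch the proof. Maximizing over $y$ adds to $\nabla^2_{xx}f$ a positive semidefinite matrix of rank at most $m$. This can hide $m$ negative eigenvalues, which is what happens in Lemma 3. The stiff penalty nearly freezes $y_m$, so only $m-1$ eigenvalues can be hidden. Descent on $\Phi_t$ therefore stops only at $(m,\tau,\gamma)$-critical pairs.

It remains to remove the penalty. The residual $(y_t(x))_m-t$ starts nonnegative, and it cannot stay positive once $t$ reaches the end of its range. No update lowers it by more than $h$, so it is nearly zero at some iterate, possibly in the middle of a descent. There the penalty exerts almost no force, and $\Phi_t\approx P$.

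### 5.2 Improved Results with a Warm Start

Robust models are often fine-tuned from a model trained with fixed weights $y_0$. Then only the near-optimal region $\mathcal N_\delta=\{(x,y):E(x,y)\le\delta\}$ matters. Outside it, $f(\cdot,y)$ may have arbitrary local minima.

**Theorem 8.** Suppose Assumption 1 holds and $\|\nabla_yf\|\le L$ on $\mathcal N_\delta$. Given $\epsilon>0$, put

$$\alpha=\frac{\epsilon}{2Y^2},\qquad\epsilon_1=\min\Big\{\frac\epsilon2,\frac\delta2,\frac{\alpha\delta^2}{128L^2}\Big\}.$$

Suppose every $(m,\tau,\gamma)$-critical pair in $\mathcal N_\delta$ has $E\le\epsilon_1/2$. Then, from any $(x_0,y_0)\in\mathcal N_\delta$, a pair with duality gap at most $\epsilon$ can be found in polynomially many updates.

The hypothesis holds, with $1/\tau$ and $1/\gamma$ polynomial, whenever (3) holds on $\mathcal N_\delta$ with index $m$. Letting $\epsilon\to0$ gives a purely qualitative result.

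**Theorem 9 (Minimax theorem).** Let $f$ be coercive and concave in $y$, with a locally Lipschitz Hessian. Suppose there is $\delta>0$ such that, for every $y$, each critical point $x$ of $f(\cdot,y)$ with $0<E(x,y)\le\delta$ has Morse index at least $m$. Then $f$ has a saddle point.

**Remark.** With Lemma 5, this gives a saddle point for two-group robust regression with a linear network of any width. With Lemma 4 for $k=1$, it recovers the lemma of Yuan (1990) on two quadratic forms. For larger $k$, the algebraic structure of that particular model allows more groups (Barvinok, 1995). Theorem 12 shows that general landscapes do not.

**Corollary 10.** Suppose Assumptions 1 and 2 hold and $f$ is $\mu_y$-strongly concave in $y$. Suppose that $\|\nabla_yf\|\le L$ and $\|\nabla_xf\|^2\ge2\mu E$ on $\mathcal N_\delta$. Then, from any $(x_0,y_0)\in\mathcal N_\delta$, $\widetilde O(1/\epsilon)$ oracle calls give an $\epsilon$-duality gap with high probability. The hidden factor is polynomial in the other parameters.

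**Remark.** This holds for every $m$. If (3) also holds everywhere with index one, descent on $f(\cdot,y_0)$ supplies the warm start.

### 5.3 Results When the Index Is below the Dual Dimension

For (4), Corollary 7 covers up to $k+1$ groups. Beyond that number, the gap grows slowly.

**Theorem 11.** Let (4) satisfy Assumption 1, with $\|\nabla f_i-\nabla f_{i'}\|\le G$ for all $i,i'$. Let $k\ge1$, $n\ge k+2$ and $\tau,\gamma>0$. In polynomially many updates one can find a $(k,\tau,\gamma)$-critical pair with

$$P(x)-f(x,y)\le\frac{100\,G^2}{\gamma k}\log\frac n{k+1}.$$

Consequently, if (3) holds with index $k$ and $R>0$, one can reach

$$\mathrm{Gap}(x,y)\le20\,GR\sqrt{\frac{\log(n/(k+1))}k}+\epsilon.$$

When $r=0$, the algorithm descends on $S(f_1(x),\dots,f_n(x))$, where

$$S(z)=\eta\log\sum_{i=0}^ne^{z_i/\eta},\qquad z_0=\theta\log\Big(\frac1\nu\sum_{i=1}^ne^{z_i/\theta}\Big),\qquad\eta\ll\theta.\tag{6}$$

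At most $\nu<k$ groups can exceed the level $z_0$. The sharp outer softmax therefore uses up fewer than $k$ directions of negative curvature. The other groups act through the inner softmax, whose curvature is small on average over the remaining directions.

## 6. Lower Bounds

**Theorem 12.** Let $k\ge1$, $k+2\le n\le(k+1)e^{k+1}$ and $G,R>0$. Put $\Gamma=GR\sqrt{\log(n/(k+1))/k}$. The instances below have the form (4) with $r=0$ and $\|\nabla f_i-\nabla f_{i'}\|\le G$. They satisfy (3) with index $k$ and $\mu=4G/R$, and Assumption 1 with constants independent of $d$.

(i) There is a coercive instance on $\mathbb R^{k+1}$ with $\mathrm{Gap}(x,y)\ge\Gamma/70$ for all $(x,y)$.

(ii) For each $d>k+1$ there is a family of instances on $\mathbb R^d$, each having a saddle point, with the following property. Consider any randomized algorithm making $T$ queries to the exact values, gradients and Hessians of all $f_i$. On some instance, its output satisfies $P(x)-\min P<\Gamma/70$ with probability at most $(T+1)2^{-(d-k-1)}$.

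With $\Gamma/140$ in place of $\Gamma/70$, both statements hold for a strongly convex $r$.

**Remark.** Taking $n=k+2$ gives $k=m-1$. So the index in Corollary 7 and Theorem 9 cannot be lowered, even under strong concavity. For general $n$, Theorem 11 is optimal up to an absolute constant.

## 7. Conclusion

The Morse index determines when benign minimization landscapes guarantee a solvable game. Index $m$ suffices, index $m-1$ does not, and for group DRO we have found the optimal gap below this threshold.

Two limitations remain. Our polynomial bounds are not optimized, so the methods of Guo et al. (2023) are faster when PL holds everywhere. We have also verified the index condition only for the models of Section 4, not for general deep networks.

## Appendix A. One Step Analysis

**Lemma 13.** Run Algorithm 1 with any $\tilde q$ in place of $q$ such that $|\tilde q-q|\le\Lambda s^3$ on the ball of radius $s$. If it returns $v$, then $\Phi(x+v)\le\Phi(x)-\Lambda s^3$. If it returns "none", then $\|g\|\le5\Lambda s$ and $B\succeq-8\Lambda sI$.

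*Proof.* In the first case $q(v)\le-2\Lambda s^3$, and (2) gives the claim.

In the second case $q\ge-4\Lambda s^3$ on the ball. Averaging over $v=\pm su$ for a unit vector $u$ gives $u^\top Bu\ge-8\Lambda s$. If $g\ne0$, taking $v=-sg/\|g\|$ gives $\|g\|\le\Lambda s/2+4\Lambda s^2\le5\Lambda s$. ∎

**Lemma 14.** Use the parameters of Theorem 6, possibly with a smaller $s$. Let $\Pi$ be a quadratic with $\nabla^2\Pi\succeq Q$, and put $F=f-\Pi$ and $\Phi=\max_yF$. Then:

(a) The maximizer $y(x)$ is $(\ell/\alpha)$-Lipschitz.

(b) Formula (5), evaluated at $(x,y(x))$, is a model of $\Phi$ with constant $\Lambda$.

(c) If Step$(\Phi,x)$ returns "none", then $(x,y(x))$ is $(m,\tau/2,\gamma/2)$-critical.

*Proof.* (a) Adding the optimality conditions at $x$ and $x'$ gives $\alpha\|y(x)-y(x')\|^2\le\ell\|x-x'\|\,\|y(x)-y(x')\|$.

(b) Write $y=y(x)$ and $\zeta=\nabla_yf(x+v,y)-\nabla_yf(x,y)$. For every $y'\in\mathcal Y$, optimality gives $\nabla_yF(x,y)^\top(y'-y)\le0$. Hence

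$$F(x+v,y')\le F(x+v,y)+\zeta^\top(y'-y)-\tfrac12(y'-y)^\top Q(y'-y)\le F(x+v,y)+\tfrac12\zeta^\top Q^{-1}\zeta.$$

We have $\|\zeta-Jv\|\le M\|v\|^2/2$ and $\|\zeta+Jv\|\le2\ell\|v\|$, so

$$\zeta^\top Q^{-1}\zeta\le v^\top J^\top Q^{-1}Jv+\frac{M\ell}\alpha\|v\|^3.$$

Expanding $F(x+v,y)$ to second order proves (2), with cubic coefficient $M/6+M\ell/(2\alpha)\le\Lambda$. Also $\|B\|\le\ell+\ell^2/\alpha\le\Lambda$.

(c) Lemma 13 gives $\|g\|\le\tau/2$ and $B\succeq-(\gamma/4)I$. If $m>d$ we are done. Otherwise the span of the lowest $m$ eigenvectors of $\nabla^2_{xx}f$ contains a unit vector $v$ with $(Jv)_i=0$ for all $i<m$. Therefore

$$-\gamma/4\le v^\top Bv\le\lambda_m+\ell^2/K=\lambda_m+\gamma/4.\qquad∎$$

## Appendix B. Proof of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Let $\varrho=(y_t(x))_m-t$. We use only that $\varrho>h$ when the loop continues and $\varrho\le3h$ when it stops.

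*The residual stays nonnegative.* This holds while $t=0$. An update of $x$ changes $\varrho$ by at most $\ell s/\alpha\le h$.

For an update of $t$, let $y=y_t(x)$ and $y'=y_{t+h}(x)$. Adding the two inequalities that express their optimality gives $Kh(y'_m-y_m)\ge0$. So $\varrho$ falls by at most $h$. Thus $\varrho\ge0$ throughout, and consequently $0\le t\le Y$.

*Termination.* There are at most $Y/h$ updates of $t$, and each raises $\Phi_t(x)$ by at most $KYh$. Each update of $x$ lowers it by at least $\Lambda s^3$. Also $\Phi_0(x_0)\le P(x_0)$ and $\Phi_t\ge\inf P-(\alpha+K)Y^2/2$. These facts give the stated count.

*The output.* The pair $(x^w,y^w)$ is $(m,\tau/2,\gamma/2)$-critical by Lemma 14(c). Since it was recorded, $t$ has been updated at most once, and every other update has lowered the potential. As $\Pi_t\ge0$,

$$\Phi_t(\bar x)\le f(x^w,y^w)+KYh.\tag{7}$$

Let $y=y_t(\bar x)$ and $\phi=f(\bar x,\cdot)-\frac\alpha2\|\cdot\|^2$, so that $\phi(y)=\Phi_t(\bar x)+K\varrho^2/2$. For every $y'\in\mathcal Y$, concavity and the optimality of $y$ give

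$$\phi(y')-\phi(y)\le\nabla\phi(y)^\top(y'-y)\le K\varrho(y'_m-y_m)\le K\varrho Y.$$

Since $\varrho\le\min\{3h,Y\}$, it follows that $P(\bar x)\le\Phi_t(\bar x)+\frac92KYh+\alpha Y^2/2$. Combining this with (7) gives $P(\bar x)\le f(x^w,y^w)+\epsilon/2$. ∎

*Proof of Corollary 7.* Condition (3) with index $k\ge m$ implies it with index $m$. Choose $\tau,\gamma$ so that $\tau^2/(2\mu)+R\tau+R^2\gamma\le\epsilon/2$, and apply Theorem 6 with accuracy $\epsilon/2$. Then $\mathrm{Gap}(\bar x,y^w)\le E(x^w,y^w)+\epsilon/2\le\epsilon$. ∎

In this run, (7) holds at every iterate of the loop, and $f(x^w,y^w)\le P(x_0)+\epsilon/2$. Evaluating the maximum in $\Phi_t$ at a point with $y_m=t$ shows that every iterate satisfies $\min_yf(x,y)\le P(x_0)+\epsilon$. So the iterates are bounded when $f$ is coercive.

## Appendix C. Proof of Theorem 8, Theorem 9 and Corollary 10

**Lemma 15.** Suppose $\|\nabla_yf\|\le L$ on $\mathcal N_\delta$. Let $\Pi$ be continuous and let $F=f-\Pi$ be $\alpha$-strongly concave in $y$. Put $\Phi=\max_yF$ and $\omega=\max_y(D-\Pi)$, and let $\epsilon_1\le\min\{\delta/2,\alpha\delta^2/(128L^2)\}$. If

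$$\Phi(x)\le\omega+\epsilon_1\tag{8}$$

and $F(x,y)\ge\Phi(x)-\epsilon_1$, then $(x,y)\in\mathcal N_\delta$.

*Proof.* For $(x',y')\in\mathcal N_\delta$, concavity gives $f(x',y)\le f(x',y')+L\|y-y'\|$. Letting $E(x',y')\to0$ shows that $D$ is $L$-Lipschitz.

Let $y^*$ attain $\omega$. Then $\omega\le F(x,y^*)\le\Phi(x)$. By (8), $E(x,y^*)\le\epsilon_1$, and $y^*$ maximizes $F(x,\cdot)$ up to $\epsilon_1$. Strong concavity gives $\|y-y^*\|\le2\sqrt{2\epsilon_1/\alpha}\le\delta/(4L)$. Hence $E(x,y)\le E(x,y^*)+2L\|y-y^*\|\le\delta$. ∎

*Proof of Theorem 8.* Use the parameters of Theorem 6, but with $h=\epsilon_1/(24KY)$ and the corresponding $s$. Let $\alpha_0=\alpha+K+L^2/\epsilon_1$. Run three phases.

1. Descend on $f(\cdot,y_0)$ from $x_0$, using its Taylor model.
2. Let $a$ run from $0$ to $1$ in $\lceil2\alpha_0Y^2/\epsilon_1\rceil$ equal increments. For each $a$, descend on the potential with penalty $\Pi=(1-a)\frac{\alpha_0}2\|y-y_0\|^2+a\Pi_0$.
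3. Run Algorithm 2.

Phase 1 stays in $\mathcal N_\delta$ and makes at most $\delta/(\Lambda s^3)$ updates. By Lemma 13 it ends at an $(m,\tau,\gamma)$-critical pair, so $E(x,y_0)\le\epsilon_1/2$. At $a=0$ we therefore have

$$\Phi(x)\le f(x,y_0)+\frac{L^2}{2\alpha_0}\le D(y_0)+\epsilon_1\le\omega+\epsilon_1.$$

We claim that (8) persists through Phases 2 and 3. Updates of $x$ preserve it. The penalty changes only after Step returns "none". Every penalty has Hessian $\succeq Q$, so at that moment Lemmas 14 and 15 show that $(x,y(x))$ is critical and lies in $\mathcal N_\delta$. Hence

$$\Phi(x)\le D(y(x))-\Pi(y(x))+\epsilon_1/2\le\omega+\epsilon_1/2.$$

The next penalty differs by at most $\epsilon_1/4$ on $\mathcal Y$, which changes $\Phi(x)-\omega$ by at most $\epsilon_1/2$. This proves the claim.

Since $\Phi\ge\omega$, each penalty allows at most $\epsilon_1/(\Lambda s^3)$ updates of $x$. Finally, Appendix B gives $\mathrm{Gap}(\bar x,y^w)\le E(x^w,y^w)+\epsilon/2\le3\epsilon/4$. ∎

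*Proof of Theorem 9.* By coercivity, $D$ is continuous and $\mathcal N_\delta$ is compact, so $L$ is finite. Fix $\epsilon>0$.

Suitable $\tau,\gamma$ for Theorem 8 exist. Otherwise there would be $(m,1/i,1/i)$-critical pairs with $\epsilon_1/2\le E\le\delta$ for every $i$. A limit point would be a critical point of index less than $m$ with $0<E\le\delta$, contrary to the hypothesis.

In the proof of Theorem 8, every iterate lies in the projection $C$ of $\mathcal N_\delta$ to $\mathbb R^d$. Smoothness is used only within distance one of $C$, so local constants $\ell$ and $M$ suffice. Thus the continuous function $\mathrm{Gap}$ has infimum zero on the compact set $C\times\mathcal Y$, and the infimum is attained. ∎

*Proof of Corollary 10.* The hypothesis of Theorem 8 holds with $\tau=\sqrt{\mu\epsilon_1}$ and $\gamma=1$. So, at a cost independent of the final accuracy, we find $x$ with

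$$P(x)\le\max D+\epsilon_2,\qquad\epsilon_2=\min\{\delta/2,\mu_y\delta^2/(128L^2)\}.$$

On this sublevel set, Lemma 15 with $\Pi=0$ shows that the PL inequality holds at every $\epsilon_2$-best response. Let $\hat y(x)$ be the exact best response. Then $\nabla P(x)=\nabla_xf(x,\hat y(x))$, and $P$ is $L_P$-smooth with $L_P=\ell+\ell^2/\mu_y$ (Lin et al., 2020). Hence $P(x)-\max D\le\|\nabla P(x)\|^2/(2\mu)$ on this set.

Put $\zeta=\sqrt{\mu\epsilon}/5$. At each iterate, find $\tilde y$ with

$$P(x)-f(x,\tilde y)\le\min\{\epsilon_2,\epsilon/2,\mu_y\zeta^2/(8\ell^2)\},$$

and an estimate $\tilde g$ within $\zeta/2$ of $\nabla_xf(x,\tilde y)$. Then $\|\tilde g-\nabla P(x)\|\le\zeta$. Both tasks cost $\widetilde O(1/\epsilon)$ calls, because projected gradient ascent with gradient errors of size $\xi$ converges linearly to accuracy $O(\xi^2)$ (Schmidt et al., 2011).

If $\|\tilde g\|>4\zeta$, set $x\leftarrow x-\tilde g/L_P$. This lowers $P$ by at least

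$$\frac{\|\tilde g\|^2}{4L_P}\ge\max\Big\{\frac{4\zeta^2}{L_P},\ \frac\mu{4L_P}\big(P(x)-\max D\big)\Big\}.$$

So $\|\tilde g\|\le4\zeta$ after $\widetilde O(L_P/\mu)$ steps. At that point $E(x,\tilde y)\le(5\zeta)^2/(2\mu)=\epsilon/2$, and hence $\mathrm{Gap}(x,\tilde y)\le\epsilon$. ∎

## Appendix D. Proof of Theorem 11

Define $S$ by (6), with

$$k'=\min\{n-k,\lceil k/2\rceil\},\quad j=k-k',\quad\nu=j+\tfrac12,\quad\theta=\frac{8G^2}{\gamma k},\quad\eta=\frac\theta{8n^2}.$$

Then $k/2\le\nu<j+1\le k$. Checking the two possible values of $k'$ gives

$$\frac{n-j}{nk'}\le\frac2k.\tag{9}$$

For $z\in\mathbb R^n$, define probability vectors $p_i\propto e^{z_i/\theta}$ for $1\le i\le n$ and $\pi_i\propto e^{z_i/\eta}$ for $0\le i\le n$. The function $S$ is convex, and $\nabla S(z)\in\mathcal S_n$ has entries $\pi_i+\pi_0p_i$.

**Lemma 16.** Let $I$ index the $j$ largest entries of $p$, and let $w_i=p_i/\theta+\pi_i/\eta$. Then:

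(a) $\max_{1\le i\le n}z_i-\nabla S(z)^\top z\le12\,\theta\log\frac n{k+1}$.

(b) $u^\top\nabla^2S(z)u\le\sum_{i=1}^nw_i(u_i-p^\top u)^2$ for all $u\in\mathbb R^n$.

(c) $\sum_{i\notin I}w_i\le2(n-j)/(\theta n)$.

*Proof.* (a) Let $H$ denote entropy. We have

$$\nabla S(z)^\top z=\sum_{i=0}^n\pi_iz_i-\pi_0(z_0-p^\top z)=S(z)-\eta H(\pi)-\pi_0\theta\big(H(p)-\log\nu\big).$$

So the quantity in (a) is at most $\eta\log(n+1)+\theta\log(n/\nu)$.

The first term is at most $\theta\log(n/k)$, because $\log(n/k)\ge2/n$. The second is at most $3\theta\log(n/k)$, because $k/\nu\le1+2k'/k\le(n/k)^2$. Finally, $(k+1)^3\le k(k+2)^2\le kn^2$ gives $\log(n/k)\le3\log(n/(k+1))$.

(b) Put $u_0=p^\top u$. Differentiating twice gives

$$u^\top\nabla^2S(z)u=\frac{\pi_0}\theta\mathrm{Var}_p(u_1,\dots,u_n)+\frac1\eta\mathrm{Var}_\pi(u_0,\dots,u_n).$$

Bound each variance by the second moment about $u_0$.

(c) For $i\notin I$ we have $p_i\le1/(j+1)$, so $\nu p_i\le1-1/(2k)$. Therefore

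$$\pi_i\le e^{(z_i-z_0)/\eta}=(\nu p_i)^{8n^2}\le kp_i\,e^{-(8n^2-1)/(2k)}\le np_i\,e^{-3n}.$$

Since $8n^3e^{-3n}\le1$, this gives $\pi_i/\eta\le p_i/\theta$. Now sum over $i\notin I$, using $\sum_{i\notin I}p_i\le(n-j)/n$. ∎

*Proof of Theorem 11.* Let $S^*$ be the convex conjugate of $S$, and define

$$\Phi(x)=\max_{y\in\mathcal S_n}\{f(x,y)-S^*(y)\}.$$

From $0\le S(z)-\max_{1\le i\le n}z_i\le2\theta\log(2n)$ we get $P\le\Phi\le P+2\theta\log(2n)$.

*The model.* Write $\mathbf f=(f_1,\dots,f_n)$ and fix $x$. By Brouwer's theorem, some $y\in\mathcal S_n$ satisfies $y=\nabla S(\mathbf f(x)-c)$ with $c=\nabla r(y)$. Convexity of $r$ and Fenchel's inequality give

$$\Phi(x')\le S(\mathbf f(x')-c)+c^\top y-r(y)\qquad\text{for all }x'.\tag{10}$$

Equality holds at $x'=x$, where $y$ is the maximizer in $\Phi(x)$. Let $g$ and $B$ be the gradient and Hessian of the right side of (10) at $x$. Then $g=\nabla_xf(x,y)$.

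Along a line, a log-sum-exp of functions $\phi_i$ at temperature $\eta$ has second derivative $\mathbb E\phi''+\mathrm{Var}(\phi')/\eta$, with moments taken under the softmax weights. Almost everywhere, its third derivative is

$$\mathbb E\phi'''+3\,\mathrm{Cov}(\phi',\phi'')/\eta+\mathbb E(\phi'-\mathbb E\phi')^3/\eta^2.$$

Applying this to both layers of (6) shows that $(g,B)$ is a model with $\Lambda=O(\ell+M+G(G+\ell)/\eta+G^3/\eta^2)$.

*Criticality.* Descend on $\Phi$ with $s=\min\{1,\tau/(10\Lambda),\gamma/(32\Lambda)\}$. By Lemma 13, this takes polynomially many updates and ends with $\|g\|\le\tau/2$ and $B\succeq-(\gamma/4)I$.

Apply Lemma 16 at $z=\mathbf f(x)-c$. Let $b_i=\nabla f_i(x)-\sum_lp_l\nabla f_l(x)$, so that $\|b_i\|\le G$. By part (b),

$$B\preceq\nabla^2_{xx}f(x,y)+\sum_iw_ib_ib_i^\top.$$

We may assume $k\le d$. Within the span of the lowest $k$ eigenvectors of $\nabla^2_{xx}f$, choose $k'$ orthonormal vectors orthogonal to every $b_i$ with $i\in I$. By averaging, part (c) and (9), one of these vectors $v$ satisfies

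$$\sum_iw_i(b_i^\top v)^2\le\frac{G^2}{k'}\cdot\frac{2(n-j)}{\theta n}\le\frac{4G^2}{\theta k}=\frac\gamma2.$$

Hence $-\gamma/4\le v^\top Bv\le\lambda_k+\gamma/2$, so $\lambda_k\ge-3\gamma/4$.

*The gap.* Convexity of $r$ and part (a) give

$$P(x)-f(x,y)\le\max_{1\le i\le n}z_i-y^\top z\le\frac{96\,G^2}{\gamma k}\log\frac n{k+1}.\tag{11}$$

Under (3) we also have $E(x,y)\le\tau^2/(2\mu)+R\tau+R^2\gamma$. The last claim follows by taking $\gamma=(10G/R)\sqrt{\log(n/(k+1))/k}$ and choosing $\tau$ with $\tau^2/(2\mu)+R\tau\le\epsilon$. ∎

## Appendix E. Proof of Theorem 12

Put $N=k+1$ and $\rho=\frac13\sqrt{\log(n/N)/N}\le\frac13$.

**Lemma 17.** There are unit vectors $a_1,\dots,a_n\in\mathbb R^N$ with $\max_ia_i^\top u\ge\rho\|u\|$ for all $u$.

*Proof.* It suffices to use at most $n$ vectors, since they may be repeated. If the coordinates are split into $l$ blocks, some block of $u$ has norm at least $\|u\|/\sqrt l$.

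Suppose $n<5N$. Take $l=\min\{n-N,N\}$ nonempty blocks of size at most $2N/l$. In a block of size $b$, use the $b+1$ unit vertices of a regular simplex, whose inradius is $1/b$. This uses $N+l\le n$ vectors and gives the constant $\sqrt l/(2N)$. The constant is at least $\rho$, because $\log(n/N)\le9l/(4N)$.

Suppose $n\ge5N$. Let $b=\lfloor\log_5(n/N)\rfloor\in[1,N]$, and take $\lceil N/b\rceil\le\min\{N,2N/b\}$ blocks of size at most $b$. In each, use a $\frac12$-net of the unit sphere with at most $5^b$ points. This uses at most $n$ vectors and gives the constant $\frac78\sqrt{b/(2N)}$. The constant is at least $\rho$, because $b\ge\log(n/N)/(2\log5)$. ∎

*Proof of Theorem 12.* We treat $(G,R)=(2,4)$, for which $\rho/2\ge\Gamma/70$. The rescaling $f_i\mapsto\frac{GR}8f_i(4x/R)$ gives the general case.

Fix a smooth convex $W$ with $W=0$ on $(-\infty,1]$ and $W'=1$ on $[2,\infty)$. Write $x=(u,w)\in\mathbb R^N\times\mathbb R^{d-N}$. For a smooth $\chi$ with values in $[0,1]$, define

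$$f_i(u,w)=\chi(w)\,[1-\|u\|^2]_+^3+W(\|u\|^2)+a_i^\top u.$$

The gradients of the $f_i$ differ by at most $2$. For the choices of $\chi$ below, Assumption 1 holds with constants independent of $d$.

*The index condition.* Fix $y$, and put $b=\sum_iy_ia_i$ and $c(u)=W(\|u\|^2)+b^\top u$. The function $c$ is convex and $c\le f(\cdot,y)$. For $\|u\|\ge2$ we have $c(u)\ge\|u\|^2-2-\|u\|\ge0=c(0)$. So $c$ has a minimizer $u^*$ of norm at most $2$, and $D(y)\ge c(u^*)\ge-2\|b\|$.

Write $\tau=\|\nabla_xf\|$. There are three cases.

- Suppose $\|u\|\le1$, and put $\gamma=6\chi(w)(1-\|u\|^2)^2$. Then $\nabla_uf=b-\gamma u$, so $\|b\|\le\tau+\gamma$. The Hessian form equals $-\gamma\|v\|^2$ on $\{(v,0):v\perp u\}$, which has dimension at least $k$. Thus $\gamma\le[-\lambda_k]_+$ and $E\le\gamma/6+3\|b\|\le3\tau+4\gamma$.
- Suppose $1<\|u\|\le2$. Then $f=c$ nearby, and convexity gives $E\le\tau\|u-u^*\|\le4\tau$.
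- Suppose $\|u\|>2$. Then $f=c$ nearby. The tangent line of $W$ gives $c(u')\ge c(u)+\nabla c(u)^\top(u'-u)+\|u'-u\|^2$ for all $u'$, so $E\le\tau^2/4$.

Hence (3) holds with index $k$ and $(\mu,R)=(2,4)$.

Whenever $\chi(w)=1$, splitting at $\|u\|=1/2$ gives

$$P(u,w)\ge[1-\|u\|^2]_+^3+\rho\|u\|\ge\min\{27/64,\rho/2\}=\rho/2.\tag{12}$$

*Part (i).* Take $d=N$ and $\chi\equiv1$. For each $y$, a unit vector $u$ with $b^\top u\le0$ shows that $D(y)\le0$. Now apply (12).

*Part (ii).* Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$ and $\psi=1$ on $[1/4,\infty)$. Let $\mathcal Z$ be a maximal $2$-separated subset of the ball of radius $4$ in $\mathbb R^{d-N}$. Comparing volumes gives $|\mathcal Z|\ge2^{d-N}$. For $z\in\mathcal Z$, use $\chi(w)=\psi(\|w-z\|^2)$.

By Lemma 17, the convex hull of the $a_i$ contains the origin. So some $y^*$ has $b=0$, and $D(y^*)\ge0$. Since $P(0,z)=0$, the pair $((0,z),y^*)$ is a saddle point.

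Fix the random bits of the algorithm and run it on the instance $\chi\equiv1$. The $w$-components of its queries and output meet at most $T+1$ of the disjoint balls $\{\|w-z\|\le1/2\}$. For every other $z$, the run on instance $z$ is identical, and its output satisfies (12). Averaging over $z$ and the random bits proves the claim.

*Strong concavity.* Take $r(y)=\frac\Gamma{280}\|y-y^*\|^2$, which lies in $[0,\Gamma/140]$. This leaves $E$ unchanged, preserves the saddle points in (ii), keeps $D\le0$, and lowers $P$ by at most $\Gamma/140$. ∎

## Appendix F. Using Stochastic Gradients

Lemma 13 tolerates a model error of $\Lambda s^3$, and Appendix B tolerates an error of $h$ in the loop test. The proofs also leave a constant-factor margin in each final bound. It therefore suffices to estimate the following quantities to inverse polynomial accuracy.

*Derivatives.* A coordinatewise median of means estimates $\nabla f$ within $\zeta$, with failure probability $\beta'$, from $O\big((1+(d+m)\sigma^2/\zeta^2)\log((d+m)/\beta')\big)$ calls. Forward differences in $x$ with increment $\sqrt\zeta$ then estimate $\nabla^2_{xx}f$ and $\nabla^2_{yx}f$ within $O((1+M)\sqrt{d\zeta})$.

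*The maximizers in Theorems 6 and 8.* Let $F(x,\cdot)$ be $\ell'$-smooth. After $T$ steps of projected gradient ascent with gradient errors at most $\zeta$, the averaged iterate $\tilde y$ has suboptimality $O(\ell'Y^2/T+\zeta Y)$ (Devolder et al., 2014). Strong concavity turns this into a bound on $\|\tilde y-y(x)\|$.

The residual, the model (5) and $\lambda_m$ are Lipschitz in $y$ with polynomial constants. Recording $\tilde y$ as $y^w$ therefore preserves criticality and adds only its suboptimality to (7). Lemma 15 already allows approximate maximizers.

*The maximizer in Theorem 11.* The gradient $\nabla_yf$ determines $\mathbf f(x)$ up to a multiple of the all-ones vector, which does not affect $y$, $g$ or $B$. Queries at the vertices of $\mathcal S_n$ give the derivatives of the $f_i$.

Since $S$ is $(2/\eta)$-smooth, $S^*$ is $(\eta/2)$-strongly convex. So $y$ is a $(2/\eta)$-Lipschitz function of $\mathbf f(x)$, and $c$, $g$ and $B$ have polynomial Lipschitz constants in the estimated quantities. Computing $y$ from an estimate $\tilde{\mathbf f}$ is a convex problem that needs no oracle calls. It adds at most $2\|\tilde{\mathbf f}-\mathbf f(x)\|_\infty$ to (11).

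A union bound over the polynomially many estimates completes the implementation.

## Appendix G. Justification of the Index Condition

Throughout this appendix, $\tau=\|\nabla_xf\|$.

*Proof of Lemma 3.* Put $a=\|x\|^2-1$, which equals $\lambda_1$. Direct expansion gives

$$f(x',y)-f(x,y)=\nabla_xf^\top(x'-x)+\tfrac a2\|x'-x\|^2+\tfrac14(\|x'\|^2-\|x\|^2)^2.$$

Every critical point has norm at most $2$. Hence $E\le4\tau+8[-a]_+$ when $\|x\|\le2$. Otherwise $a\ge3$, and $E\le\tau^2/6$.

For $|x_1|\le1$ we have $P=\frac14(\|x\|^2-1)^2+\frac{10}{27}x_2+\frac12x_1^2$. At $(0,2/3)$ its gradient vanishes and its Hessian is $\mathrm{diag}(4/9,1/3)$. Its value there exceeds $P(0,-2/3)$ by $40/81$. ∎

*Proof of Lemma 4.* Put $a=\|U\|_F^2$, $H=aI-\sum_iy_iA_i$ and $\gamma=[-\lambda_k]_+$. The gradient is $HU$, and the Hessian form is $\langle HZ,Z\rangle+2\langle U,Z\rangle^2$. Moreover,

$$f(U',y)-f(U,y)\ge\tfrac12\langle HU',U'\rangle-\tfrac12\langle HU,U\rangle.$$

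If $a>4$, then $H\succeq3I$ and $E\le\tau^2/6$. Otherwise $E\le\tau+\frac\vartheta2\|U^*\|_F^2$, where $U^*$ is a minimizer and $\vartheta=[-\lambda_{\min}(H)]_+$.

We may assume $\vartheta>0$, in which case $\|U^*\|_F^2=a+\vartheta\le1$. Let $v$ be a unit vector with $Hv=-\vartheta v$, and consider $Z=vz^\top$ for unit $z\in\mathbb R^k$.

- Suppose $\vartheta\ge4a$. The Hessian form at every such $Z$ is at most $-\vartheta/2$, so $\vartheta/2\le\gamma$.
- Suppose $\vartheta<4a$. Let $Z'$ be the projection of $Z$ onto the orthogonal complement of $U$. The Hessian form at $Z'$ is at most $-\vartheta+3\tau/\sqrt a$. If this is negative, the linear map $z\mapsto Z'$ is injective, and $\|Z'\|_F\le1$. In either event $\vartheta\le\gamma+3\tau/\sqrt a$. Also $\|U^*\|_F^2\le\min\{1,\sqrt{5a}\}$.

In both cases $E\le5\tau+\gamma$. ∎

*Proof of Lemma 5.* Let $C=W_2^\top W_2-W_1W_1^\top$. Up to a constant, $f(\cdot,y)=\phi+\|C\|_F^2$. Here $\phi$ is the square loss on the pooled data with group $i$ scaled by $\sqrt{y_i}$, and the pooled input matrix has full row rank. Coercivity follows from the identity

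$$\|W_2^\top W_2\|_F^2+\|W_1W_1^\top\|_F^2=\|C\|_F^2+2\|W_2W_1\|_F^2.$$

The function $\phi$ is invariant under $(W_1,W_2)\mapsto(e^{-T}W_1,W_2e^T)$. For symmetric $T$, the tangent vectors $(-TW_1,W_2T)$ form the range of the adjoint $dC^*$ of the differential of $C$. So $\nabla\phi$ is orthogonal to $\nabla\|C\|_F^2$, and both vanish at a critical point of $f(\cdot,y)$. Homogeneity then forces $C=0$.

Every product $W_2W_1$ has a factorization with $C=0$. Hence a non-optimal critical point of $f(\cdot,y)$ is also one of $\phi$. Zhu et al. (2020) prove that, for inputs of full row rank, $\nabla^2\phi$ has a negative eigenvalue at every such point.

By invariance, the range of $dC^*$ lies in the kernel of $\nabla^2\phi$ there. Projecting a negative direction onto $\ker dC$ therefore keeps its Hessian form negative. The Hessian of $\|C\|_F^2$ vanishes on $\ker dC$, so the index is at least one. ∎
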